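# A 0.506-approximation algorithm for h-hop independently submodular maximization with any fixed h

Claude

*Autonomous unpublished manuscript*

**Abstract.** Placing $K$ sensors so that they form a connected network and serve as many users as possible is an instance of $h$-hop independently submodular maximization. For objectives of curvature $\alpha$, Lv, Wu, Xu and Yang proved the approximation ratio $\frac{1-e^{-\alpha}}{(2h+3)\alpha}$, which never exceeds $1/5$. For every fixed $h$, we give a randomized polynomial-time algorithm in the value-oracle model whose ratio is $0.506$ with high probability, for every curvature. A variant has ratio $0.663(1-\alpha)$ without any assumption on $h$. Both algorithms always respect the budget and allow a prescribed root. The exponents in the running times are very large constants, and the first depends on $h$.

**Keywords:** Connected sensor problem; Submodular maximization; Prize-collecting Steiner tree; Approximation algorithms

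## 1. Introduction

When ground stations fail, unmanned aerial vehicles can provide a temporary network. The fleet is limited and must stay connected, so some vehicles serve users while others only relay traffic. The Connected Sensor Problem (CSP) poses the same trade-off for fixed devices.

The objectives in these problems have diminishing returns. They are also local, since two groups of devices that are many hops apart serve different users. Xu et al. [2] formalized this property as $h$-hop independence, and Lv et al. [1] refined the resulting guarantee using curvature.

Their algorithms price single nodes greedily, and the analysis spends up to $h$ nodes to connect each priced node. The ratio therefore decreases like $1/h$. We show that this dependence can be moved into the running time, and that the ratio can be raised above $1/2$.

### 1.1. Main contributions

- For every fixed $h$, we obtain a randomized polynomial-time $0.506$-approximation (Theorem 10). The best earlier ratio that we know of is $1/2$ even for additive objectives [7].
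- For monotone submodular functions of curvature $\alpha$, we obtain the ratio $0.663(1-\alpha)$ in randomized polynomial time, without $h$-hop independence.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 gives the algorithm and its analysis. Section 5 states the guarantees for the standard applications, and Section 6 concludes.

## 2. Related works

Khuller et al. [4] gave a constant ratio for budgeted connected domination. They ran the greedy algorithm on the whole graph and analyzed only its choices near an optimal solution. Lamprou et al. [5] improved the constant. Xu et al. [2] obtained $\frac{1-1/e}{2h+3}$ for $h$-hop independent functions, and Lv et al. [1] replaced $1-1/e$ by $(1-e^{-\alpha})/\alpha$. Wang et al. [3] reduced the denominator to $2h+2$ in a closely related formulation.

For general submodular functions, Cervenjak et al. [6] select subtrees greedily and obtain a ratio depending on the radius of the optimum. For additive functions, Paul et al. [7] obtained $1/2$ in the unrooted problem. For $h\ge2$ the problem contains maximum coverage, so a constant ratio above $1-1/e$ is NP-hard [8].

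Our tree algorithm uses the growth process of Goemans and Williamson [9] and ideas from two recent papers. Gholami et al. [10] let past growth pay for new connections and summarize small scales in an adjusted metric. They obtain a Lagrangian-multiplier-preserving factor of about $1.83$. Li et al. [11] approximate Steiner tree by separating scales, sampling bounded-size groups from a linear program, and pruning the samples. We need the factor $1.44$ in the presence of prizes, up to an additive error, and we prove it in Lemma 6.

Several other ingredients are also borrowed. Lemma 4 combines the argument of [2,4] with the value-minus-cost analysis of ratio greedy [12]. Mixing two Lagrangian solutions follows Jain and Vazirani [13]. The final dynamic program uses distance layers [14], recursion on cuts with few solution edges [15], shifting [16], and guessed nets of the optimum [17].

## 3. Problem formulation

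### 3.1. System model

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and hop distance $d$. A value oracle gives a monotone submodular function $f:2^V\to\mathbb Z_{\ge0}$ with $f(\emptyset)=0$. It is *$h$-hop independent* if
$$f(A\cup B)=f(A)+f(B)\quad\text{whenever } d(A,B)\ge h.$$
We seek a connected set of at most $K\le n$ nodes with maximum value, denoted by OPT. In the *rooted* version, the set must contain a given node.

Write $f(A\mid B)=f(A\cup B)-f(B)$ and $x^+=\max\{x,0\}$. The curvature is
$$\alpha=1-\min_{v:f(v)>0}\frac{f(v\mid V\setminus\{v\})}{f(v)}.$$
We use the constants
$$c=1.44,\qquad c_0=1.436,\qquad \gamma=1-e^{-c},\qquad \varphi=\frac{c-1/2}{(c-1/4)^2}.$$
They satisfy $\varphi>0.6637$ and $\gamma\varphi>0.5065$. We also use two standard facts.

**(F1)** Order a set $Y$ and give each node its marginal value, with weight zero outside $Y$. These *marginal weights* satisfy $w(Y)=f(Y)$ and $w(X)\le f(X)$ for all $X$.

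**(F2)** For an integer $s\ge1$, a tree with $m$ edges splits into at most $1+m/s$ edge-disjoint subtrees with at most $2s-1$ edges each. To see this, collect edges from the leaves upwards and detach a subtree as soon as it has at least $s$ edges.

### 3.2. Prize-collecting Steiner tree (PCST) problem

A PCST instance is a connected graph with a root $r$, lengths $\ell\ge0$ and prizes $\pi\ge0$. A tree is *rooted* if it contains $r$. Its *net value* is $\pi(T)-\ell(T)$. A *terminal* is a non-root node with positive prize, and $N(T)$ counts the terminals of $T$. The *radius* of the instance is the largest distance from $r$.

In the *growth process* [9], a non-root node is *active* while its prize is positive. An active node loses prize at rate $2$. An edge loses length at a rate equal to its number of active endpoints. An edge of length zero is contracted immediately, and the prizes of its endpoints are added. The node containing $r$ remains the root.

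### 3.3. Application scenarios

Additive functions have $h=1$. The number of dominated nodes has $h=3$, because nodes at distance at least three have disjoint closed neighborhoods. The CSP model of [1,2] has $h=4$.

## 4. Approximation algorithm

### 4.1. Basic idea

We first charge a price for each edge and select bounded-size groups of nodes greedily. Each group must also cover a fee, which later pays for attaching it. The selected groups become terminals of a PCST instance. Value lying along routes between them becomes a discount on edge lengths. We call this step *compression*.

The same step solves the PCST instance. We repeatedly run the growth process, select groups by linear programming, and compress. Mixing the solutions for two prices then meets the budget, provided that the optimum lies near a known set. A dynamic program removes this last condition.

### 4.2. Approximation algorithm

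#### 4.2.1. Compression

A *local instance* consists of:

- a finite pseudometric space $(U,\ell)$ with a root $r$;
- a reflexive symmetric relation on $U$, called *closeness*, and a price $\sigma>0$;
- a monotone submodular function $g$ with $g(\emptyset)=0$, such that $g(A\cup B)=g(A)+g(B)$ unless $A$ and $B$ are close.

Here two sets are close if some node of one is close to some node of the other. For a node set $P$, let $\ell(P)$ be the length of its minimum spanning tree.

A *network* $L$ is a connected graph on a subset of $U$. It may use ordinary edges $uv$ at cost $\ell(u,v)$ and *links* between close nodes at cost $\sigma$. Its net value is $g(V(L))-\operatorname{cost}(L)$.

A *purchase rule* receives a fee $H$ and outputs a possibly random family of node sets, called *sites*, with prizes $\pi(P)>H$. It must have the following realization property.

**(R)** Given any subfamily of sites and nonempty sets $Z_P\subseteq P$, one can compute networks $L_P$ with $Z_P\subseteq V(L_P)\subseteq P$ and
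$$g\Big(\bigcup_P V(L_P)\Big)-\sum_P\operatorname{cost}(L_P)\ge\sum_P\big(\pi(P)-2\sigma|Z_P|\big).$$

Compression has two parameters: an even integer $k$, and a number $\delta\le1/100$ with $1/\delta$ an integer. Put $\Lambda=2\delta^{-3/\delta}$. A *piece* is a nonempty set of at most $k$ nodes.

**Algorithm 1: Compression of a local instance**

1. Draw $i$ uniformly from $\{1,\dots,1/\delta\}$. Set $H=\sigma\delta^{-3i}$ and $W=\delta H$. Run the purchase rule with fee $H$.
2. Create a PCST instance whose nodes are the sites, with their prizes, and the nodes of $U$, with prize zero.
3. Join every pair $u,v\in U$ by an edge of length $\ell(u,v)$. Join each site to every node close to it by an edge of length $3\sigma$.
4. A *corridor* consists of nodes $x_0,\dots,x_m$ and possibly empty sets $X_1,\dots,X_{m-1}$, with $m\le2k$ and $\sum_s|X_s|\le2k$. Every node of $X_s$ must be within distance $W$ of $x_s$ and close to no site. For each corridor, add an edge $x_0x_m$ of length $W+\sigma+\max_{0\le i\le j\le m}D(i,j)$, where
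$$D(i,j)=\sum_{i\le s<j}\ell(x_s,x_{s+1})+\sum_{i<s<j}\ell(X_s\cup\{x_s\})-g\Big(\bigcup_{i<s<j}X_s\Big).$$

All lengths are nonnegative, since $D(i,i)=0$.

#### 4.2.2. Two purchase rules

**Greedy rule.** Start with $Z=\emptyset$. Choose a piece $P$ maximizing $g(P\mid Z)/(\ell(P)+H)$, and stop if this ratio is at most $1$. Otherwise make $P$ a site with prize $g(P\mid Z)-\ell(P)$, add it to $Z$, and repeat.

The second rule applies to a local instance $\mathcal L(t^-,t)$ defined by two times $t^-<t$ of the growth process. Let $U$ be the node set at time $t^-$, and let $\ell$ be the shortest-path metric at that time. Regard later nodes as subsets of $U$.

A *moat* is a set $S$ that is an active node for a duration $y_S>0$ within $[t^-,t]$. The moats form a laminar family, and
$$\sum_{S\ni u}y_S\le t,\qquad \sum_{S:|S\cap\{u,v\}|=1}y_S\le\ell(u,v).\tag{1}$$
A *cluster* is a node $Q$ at time $t$, and $\rho(Q)$ is its remaining prize. Two nodes of $U$ are close if they lie in the same cluster. Set $\sigma=2t$ and
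$$g(X)=2y(X)+\sum_{Q\cap X\ne\emptyset}\rho(Q),\qquad\text{where } y(X)=\sum_{S\cap X\ne\emptyset}y_S.$$

**Sampling rule.**

1. For each cluster with $\rho(Q)>H$, make one of its nodes a singleton site with prize $\rho(Q)$.
2. Use a variable $x_P\in[0,1]$ for each piece, put $z_S=\sum_{P\cap S\ne\emptyset}x_P$, and solve the linear program
$$\max\ \sum_S2y_S\min\{1,z_S\}-\sum_Px_P\big(c_0\ell(P)+H+2t\big).\tag{2}$$
3. Call a moat *small* if $z_S\le1.28$. For a small moat $S$, let $\hat S$ be the largest small moat containing it. For other moats, let $\hat S=S$.
4. Fix a minimum spanning tree of each piece $P$ and a base node in it. A moat is *pendant* for $P$ if it avoids the base node and exactly one edge of this tree crosses it.
5. Make $m=\lceil\sum_Px_P\rceil$ independent draws. Each yields $P$ with probability $x_P/m$, and nothing with the remaining probability. A moat $S$ meeting a drawn piece is *fresh* for that draw if no earlier draw meets $\hat S$.
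6. Give a draw of $P$ the following prize, and keep it as a site if the prize exceeds $H$:
$$2\sum_{S\text{ fresh}}y_S-\ell(P)+\sum_{S\text{ small, pendant, not fresh}}y_S.\tag{3}$$

#### 4.2.3. The tree algorithm

In this algorithm, fix $\theta=c-c_0$, $\delta=1/3000$ and $p=\theta/(48\Lambda)$. Choose an integer $M$ with $(1-p)^M\le\theta/24$, and set $k=2^{M+5}\Lambda$.

**Algorithm 2: PCST with $n$ nodes and radius at most $R$, where $R>0$**

1. Set $\tau=R/n$.
2. While $\tau<R$, perform the following round.
   - Put $t_j=2^j\tau$, and let $J$ be the least index with $t_J\ge13R$.
   - Toss a coin with success probability $p$ until it succeeds or $J$ tosses have been made. Let $j^*$ be the number of tosses.
   - Set $t=t_{j^*}$ and $t^-=t_{\max\{0,j^*-M\}}$. Run the growth process on the current instance from time $0$ to time $t$.
   - Replace the instance by the compression of $\mathcal L(t^-,t)$ under the sampling rule. Set $\tau=t$.
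3. Join every terminal of prize greater than $13\tau$ to the root by a shortest path.
4. Lift the result to the input instance by Lemmas 1 and 2.

#### 4.2.4. Solutions near a given set

Fix $\varepsilon\le1/100$ with $1/\varepsilon$ an integer, and a sufficiently large integer $C=C(h,\varepsilon)$. For a nonempty set $I\subseteq V$, an edge set $F$ is *attached to $I$* if each of its components meets $I$. Write $f[F]=f(I\cup V(F))$.

Given an integer $R\ge0$, let $V_R$ contain the nodes within distance $R$ of $I$, and replace $f$ by $f(\cdot\cap V_R)$. Let $d_I$ be the distance after adding a new root $r$ with zero-length edges to $I$.

For $\lambda>0$, define a local instance on $V_R\cup\{r\}$ by $\ell=\lambda d_I$, $g=f$ and $\sigma=\lambda h$. Nodes $u,v$ are close if $d_I(u,v)<h$.

The procedure $\operatorname{Price}(\lambda)$ compresses this instance by the greedy rule, with $\delta=\varepsilon$ and $k=12\Lambda h/\varepsilon$. It runs Algorithm 2 with radius bound $\lambda(R+3h)$ and lifts the result by Lemma 2. It then replaces edges and links by shortest paths and takes a spanning tree in $G/I$. The output is attached to $I$ and lies within distance $2R$ of $I$. If $f$ is additive, the procedure skips compression and uses the prizes $f(v)$ directly.

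For a budget $b$ with $|F'|\le b<|F|$, the procedure $\operatorname{Fill}(F',F)$ splits the tree $F$ in $G/I$ by (F2), with $s=\lfloor\varepsilon b/4\rfloor$. It extends each part by a shortest path to $I$. It computes the marginal values of the parts in a fixed order, starting from $F'$. It then sorts the parts by value per edge and adds to $F'$ the longest prefix of total size at most $b-|F'|$.

**Algorithm 3: Maximization near $I$, with input $(f,I,R,B)$**

1. Set $b=B+C(R+1)$ and $f^*=\max_{v\in V_R}f(v)$. If $f^*=0$, return $\emptyset$.
2. For $j=1,\dots,n/\varepsilon+1$, put $\lambda_j=j\varepsilon f^*/b$ and run $\operatorname{Price}(\lambda_j)$ independently $n^3/\varepsilon^2$ times. Among the outputs and $\emptyset$, let $F_j$ maximize $f[F]-\lambda_j|F|$.
3. Return the best of the following:
   - a shortest path from $I$ to a node of value $f^*$;
   - $F_1$, if $|F_1|\le b$;
   - $\operatorname{Fill}(\emptyset,F_j)$ and $\operatorname{Fill}(F_{j+1},F_j)$, whenever $|F_{j+1}|\le b<|F_j|$.

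#### 4.2.5. The complete algorithm

Let $\zeta=\zeta(h,\varepsilon)$ be the constant of Lemma 9. A *region* is an intersection of at most $\zeta$ sets of the form $\{v:i\le d(v,I)\le j\}$ with $1\le|I|\le\zeta$. There are polynomially many regions.

A *table entry* $(X,I,\Pi,b)$ consists of a region $X$, a nonempty set $I$ of at most $\zeta$ nodes, a partition $\Pi$ of $I$, and an integer $0\le b<K$. An edge set $F$ *fits* the entry if $|F|\le b$, it is attached to $I$, and it connects each class of $\Pi$. Its value for the entry is $f((I\cup V(F))\cap X)$. Each entry stores the best fitting set offered so far.

**Algorithm 4: $h$-hop independently submodular maximization**

1. Offer every set of at most $\zeta$ edges to all entries.
2. For every region $X$, every $I$ with $1\le|I|\le\zeta$, and all $R,B\le n$, run Algorithm 3 on $f(\cdot\cap X)$. For each forest on $I$, add shortest paths realizing that forest to the output, and offer the result to all entries.
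3. Repeat $n$ times: offer the union of every two stored sets to all entries.
4. Return the node set, including $r$, of the best entry $(V,\{r\},\{\{r\}\},K-1)$. In the rooted problem, use only the prescribed $r$.

### 4.3. Algorithm analysis

We first show that solutions can be lifted without loss.

**Lemma 1.** *From a rooted network $L$ of $\mathcal L(t^-,t)$, one can compute a rooted tree of the instance at time $0$ with at least the same net value.*

**Proof.** Deleting the links splits $L$ into $q+1$ components, where $q$ is at most the number of links. At each time in $[t^-,t]$, identify all current nodes that meet the same component. Call the resulting nodes that meet $V(L)$ *glued*. There are at most $q+1$ of them.

We run time backwards and maintain a tree containing all glued nodes. At time $t$ it is a single node, whose prize is the sum of $\rho(Q)$ over the clusters meeting $L$. When undoing a contraction splits a node of the tree, we add the corresponding zero-length edge. We always delete non-glued leaves of prize zero. Neither operation decreases the net value.

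Consider an interval between events. Suppose that the tree has $a$ active non-glued nodes and that $a'$ active moats meet $L$. Going backwards, the prize of the tree increases at rate $2(a+a')$. Inactive non-glued nodes have degree at least two, so the other nodes have total degree at most $2(a+q)$. The net value therefore increases at rate at least $2a'-2q$.

At time $t^-$, the net value is at least $g(V(L))-2tq$. Undo the identifications by buying shortest paths for the ordinary edges of $L$. Since $\sigma=2t$, a spanning tree of the result has net value at least that of $L$. Finally, apply the same argument from time $t^-$ to time $0$, with only the root glued. ∎

**Lemma 2.** *From a rooted tree $T$ of a compressed instance, one can compute a rooted network of the local instance with at least the same net value.*

**Proof.** Keep the edges of $T$ that were copied from the metric. Replace each edge between a site $P$ and a node $v$ by a link from $v$ to a close node of $P$, and put that node in $Z_P$. Apply (R) to the sites of $T$. The length $3\sigma$ pays for the link and for the loss $2\sigma$ in (R).

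Process the corridor edges from the root outwards. Let $Y$ be the set of nodes credited to earlier corridors. By symmetry, suppose that the current corridor is entered at $x_0$. Let $i$ be the largest index for which $X_i$ is close to $Y$, or $i=0$ if there is none.

Buy the path $x_i,\dots,x_m$ and the spanning trees of $X_s\cup\{x_s\}$ for $i<s<m$. If $i>0$, also join $Y$ to $x_i$ through a node of $X_i$, at cost at most $\sigma+W$. This connects $x_m$ to the root.

Credit the set $\bigcup_{i<s<m}X_s$ to this corridor. It is close neither to $Y$ nor to any site, so its value adds to theirs. The cost minus this value is at most $D(i,m)+W+\sigma$, which is at most the length of the corridor edge. ∎

The next lemma shows that compression also preserves good solutions.

**Lemma 3.** *Let $O$ be a rooted tree in $(U,\ell)$ with $n_O$ nodes and node weights $a\ge0$. Suppose that $a(X)\le c\,g(X)$ for all $X\subseteq V(O)$. Suppose also that, for every fee $H$ of Algorithm 1 and all pieces $A_1,\dots,A_q\subseteq V(O)$ with union $Y$,*
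$$\mathbb E\sum_{P\text{ close to }Y}(\pi(P)-H)\ge a(Y)-\sum_i\big(c\,\ell(A_i)+2H\big),\tag{4}$$
*where $P$ ranges over the sites. Put $\omega=\sum_v\min\{a(v),\Lambda\sigma\}$. Then the compressed instance contains a rooted tree $O^+$ with*
$$\mathbb E\big[\pi(O^+)-c\,\ell(O^+)-7\sigma N(O^+)\big]\ge a(O)-c\,\ell(O)-2\delta\omega-\Lambda\sigma\Big(1+\frac{4n_O}{k}\Big).$$

**Proof.** Replace $O$ by a rooted subtree maximizing $a-c\ell$. Every subtree hanging from an edge then has weight at least $c$ times its length, including that edge.

For $x\ge0$, let $\Psi(x)$ be the maximum of
$$a(A)-c\,\ell(A)-x\operatorname{comp}(A)$$
over all subforests $A$ of $O$, where $\operatorname{comp}$ counts components. The tree $O^+$ will contain exactly the sites close to $V(O)$. Let $N$ be their number.

*Prizes.* Split a forest attaining $\Psi(2H)$ into pieces by (F2). The number of pieces exceeds the number of components by at most $2n_O/k$. Since all sites have $\pi(P)>H$, inequality (4) gives
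$$\mathbb E[\pi(O^+)-HN\mid H]\ge\Psi(2H)-4Hn_O/k.\tag{5}$$

*Connecting the sites.* The *core* of $O$ consists of $r$ and the nodes whose subtrees have weight greater than $W$. The *bush* of a core node $x$ consists of $x$ and the subtrees of its non-core children. By the initial pruning, the bush lies within distance $W$ of $x$.

Call a core node *exceptional* if it has at least two core children or its bush has more than $k$ nodes. The core has at most $\omega/W$ non-root leaves. Hence there are at most $\omega/W+n_O/k$ exceptional nodes.

Form a bipartite graph joining each site to the core nodes whose bushes are close to it. Each of its edges corresponds to a path of length at most $3\sigma+W\le2W$ in the compressed instance. Add this graph to the core, and contract each of its components that contains a site. Take a minimal tree $F$ spanning the contracted nodes and $r$.

These at most $N+1$ nodes include all leaves of $F$, so their total degree is at most $2N$. Cutting $F$ at them and at its branching nodes gives at most $2N$ paths of $O$. No interior node of these paths has a bush close to a site.

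To undo the contractions, we must connect the sites and at most $2N+1$ specified core nodes within the bipartite components. In a minimal forest doing so, every other core node has degree at least two, so there are fewer such nodes than sites. Thus $4N$ bipartite edges suffice, and their total length is at most $8WN$.

For each interior node of the paths, choose its set $X_s$ to be its bush, or the empty set if the node is exceptional. End a corridor at the next node as soon as its interior nodes and their sets account for at least $k$ nodes. This gives $q\le2N+n_O/k$ valid corridors. Let $O^+$ be a spanning tree of the union of these corridor edges and the chosen bipartite connections.

*Length of the corridors.* For each corridor, take $(i,j)$ maximizing $D(i,j)$, and call the maximum $D^*$. Delete from $O$ the path edges between $x_i$ and $x_j$, and the bushes $X_s$ with $i<s<j$. Let $A$ be the forest remaining after all these deletions. Since $a\le cg$,
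$$c\sum D^*\le c\,\ell(O)-a(O)+a(A)-c\,\ell(A).$$

The highest node of a component of $A$ is $r$, one of the chosen nodes $x_i,x_j$, or an exceptional node. Therefore
$$a(A)-c\,\ell(A)\le\Psi(\delta W)+\delta W\big(1+2q+\omega/W+n_O/k\big).$$
Also, $\ell(O^+)\le8WN+2Wq+\sum D^*$ and $c\le3/2$. It follows that
$$c\,\ell(O^+)\le c\,\ell(O)-a(O)+\Psi(\delta W)+\delta\omega+W+20WN+5Wn_O/k.\tag{6}$$

*Averaging over the fee.* The $1/\delta$ possible intervals $[\delta W,2H]$ are disjoint and lie in $[0,\Lambda\sigma]$. The function $\Psi$ is nonincreasing, with $\Psi(0)\le a(O)$ and $\Psi(\Lambda\sigma)\ge\sum_v(a(v)-\Lambda\sigma)^+$. Hence
$$\mathbb E[\Psi(\delta W)-\Psi(2H)]\le\delta\omega.$$
Subtract (6) from (5), and use $H-20W\ge7\sigma$ and $2H\le\Lambda\sigma$. ∎

We now analyze the two purchase rules. In both lemmas, $A_1,\dots,A_q$ are pieces with union $Y$.

**Lemma 4.** *The greedy rule satisfies (R). With $\Gamma=\sum_i(\ell(A_i)+H)$, it also satisfies*
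$$\sum_{P\text{ close to }Y}(\pi(P)-H)\ge\gamma g(Y)-c\Gamma.$$

**Proof.** For (R), use minimum spanning trees and submodularity. The inequality is immediate if $g(Y)\le\Gamma$, so assume $g(Y)>\Gamma$.

At any step, let $s$ be the sum of the marginal values of the chosen pieces close to $Y$. Let $Z'$ be the union of the other chosen pieces. Submodularity gives $g(Z)\le g(Z')+s$, while $g(Z\cup Y)\ge g(Z')+g(Y)$. Thus $g(Y\mid Z)\ge g(Y)-s$, and some $A_i$ has ratio at least $(g(Y)-s)/\Gamma$.

The rule therefore continues until $s\ge g(Y)-\Gamma$. The sum in the lemma is at least
$$\int_0^{g(Y)-\Gamma}\Big(1-\frac{\Gamma}{g(Y)-s}\Big)ds=g(Y)-\Gamma-\Gamma\ln\frac{g(Y)}{\Gamma},$$
because the integrand is decreasing. Now use $\ln x\le c-1+xe^{-c}$. ∎

**Lemma 5.** *The sampling rule satisfies (R) and creates at most $3|U|$ sites. Moreover,*
$$\mathbb E\sum_{P\text{ close to }Y}(\pi(P)-H)\ge(2+\theta)y(Y)+\sum_{Q\cap Y\ne\emptyset}(\rho(Q)-H)^+-\sum_i\big(c\,\ell(A_i)+2H\big).$$

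**Proof.** *Realization.* In a drawn piece, consider every small pendant moat that is not fresh. Delete its crossing edge and the subtree inside it. By (1), the deleted length covers the last sum in (3), and each edge accounts for at most $t$ of that sum.

No node of a fresh moat $S$ is deleted. Indeed, a deleted node lies in a maximal small moat $S'$ met by an earlier draw. If $S$ met $S'$, laminarity and monotonicity of $z$ would give $S'\subseteq\hat S$, contradicting freshness.

If a node $v\in Z_P$ was deleted, restore the highest deleted edge above it. The lower endpoint of this edge is in the same cluster as $v$, so a link joins them. The extra charge is at most $t+\sigma\le2\sigma$.

Each moat is fresh for at most one draw, and the singleton sites of Step 1 use only the terms $\rho(Q)$ of $g$. This proves (R). Each retained draw has a fresh moat, and there are fewer than $2|U|$ moats. This bounds the number of sites.

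*Expected prize of a piece.* Fix $P$ with $x_P>0$. For a moat $S$ meeting $P$, put $z=z_{\hat S}$ and
$$\kappa_S=\frac1m\sum_{j=0}^{m-1}\Big(1-\frac zm\Big)^j\ge\frac{1-e^{-z}}z.$$
The expected number of draws of $P$ for which $S$ is fresh is $x_P\kappa_S$. Let $\chi_S$ indicate that $S$ is small and pendant for $P$. The expected sum of $\pi-H$ over all draws of $P$ is
$$x_P\Big[\sum_{S\cap P\ne\emptyset}y_S\big(2\kappa_S+\chi_S(1-\kappa_S)\big)-\ell(P)-H\Big].\tag{7}$$

Suppose that $S$ avoids the base node and is crossed by $e_S\ge1$ tree edges. We claim that
$$2\kappa_S+\chi_S(1-\kappa_S)\ge\frac{2}{\max\{1,z_S\}}-0.436\,e_S.$$
If $S$ is small, then $\kappa_S\ge(1-e^{-1.28})/1.28>0.564$. The left side is then at least $1.564$ when $e_S=1$, and at least $1.128$ otherwise, as required. If $S$ is not small, the claim follows from $2e^{-z_S}/z_S<0.436$.

The moats containing the base node have total duration at most $t$. By (1), expression (7) is therefore at least
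$$G_P:=x_P\Big[\sum_{S\cap P\ne\emptyset}\frac{2y_S}{\max\{1,z_S\}}-c_0\ell(P)-H-2t\Big].$$
Discarding the draws with $\pi\le H$ can only increase the sum.

*Comparison with $Y$.* In (2), set $x_P=0$ for all pieces close to $Y$. The objective decreases by at most the sum of their $G_P$, because
$$\min\{1,z\}-\min\{1,z-z'\}\le z'/\max\{1,z\}\qquad(0\le z'\le z).$$
Every moat meeting $Y$ now has $z_S=0$. Next, set each $x_{A_i}$ to $1$. Optimality of the original solution gives
$$\sum_{P\text{ close to }Y}G_P\ge2y(Y)-\sum_i\big(c_0\ell(A_i)+H+2t\big).$$
By (1), $y(Y)\le\sum_i(\ell(A_i)+t)$. Since $H\ge3t$, the last bound is at least $(2+\theta)y(Y)-\sum_i(c\,\ell(A_i)+2H)$. The singleton sites supply the remaining term. ∎

**Lemma 6.** *Algorithm 2 runs in polynomial time. There is an absolute constant $C_0$ such that its output $T$ satisfies, for every rooted tree $O$,*
$$\mathbb E[\pi(T)-\ell(T)]\ge\pi(O)-c\,\ell(O)-C_0R.$$

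**Proof.** Each round at least doubles $\tau$ and multiplies the number of nodes by at most four. There are thus at most $\lceil\log_2n\rceil$ rounds and $O(n^3)$ nodes. New lengths and prizes arise from additions, subtractions and polynomially many halvings, so their encodings stay polynomial.

A round increases the radius by at most $3\sigma=6t$. The radius is therefore always at most $R+12\tau$. Define
$$\Phi(O,\tau)=\pi(O)-c\,\ell(O)-13\tau N(O).$$
We show that a round takes any rooted tree $O$ to a rooted tree $O^+$ with
$$\mathbb E\,\Phi(O^+,t)\ge\Phi(O,\tau)-6\Lambda\,\mathbb E t.\tag{8}$$

*Tracking the prizes.* A terminal of $O$ is *alive* at time $s$ if the node containing it has been active throughout $[0,s]$. A current node is *tracked* if it is the root or contains a terminal that is alive. Let $\nu(s)$ count the tracked non-root nodes.

The function $\nu$ is nonincreasing and does not depend on $j^*$. A terminal alive at time $s$ had distance at least $s$ from the root, so $\nu(t_J)=0$. Put
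$$\mu_0=\int_0^\tau\nu,\qquad \mu_j=\int_{t_{j-1}}^{t_j}\nu,\qquad \mu_{\rm old}=\int_0^{t^-}\nu,\qquad \mu_{\rm new}=\int_{t^-}^{t}\nu.$$
Then $\mu_0\le\tau N(O)$ and $t_j\nu(t_j)\le2\mu_j$. At time $t$, the tracked nodes have total prize at least $\pi(O)-2\mu_{\rm old}-2\mu_{\rm new}$.

*Applying compression.* Fix $j^*$. Prune and shortcut the image of $O$ at time $t^-$ to a tree $O^-$ on the tracked nodes and branching nodes. It has length at most $\ell(O)$ and at most $2\nu(t^-)+2$ nodes.

For each tracked moat $S$, place weight $(2+\theta)y_S$ on one node of $O^-$ inside it. For each tracked cluster $Q$, place weight $(\rho(Q)-\Lambda\sigma)^+$ in the same way. The resulting weights satisfy $a\le cg$, and Lemma 5 gives (4). Furthermore,
$$a(O^-)\ge\pi(O)-2\mu_{\rm old}+\theta\mu_{\rm new}-2\Lambda t(\nu(t)+1),$$
$$\omega\le3\mu_{\rm new}+2\Lambda t(\nu(t)+1).$$

We have $t\nu(t^-)\le2^{M+1}\mu_{\rm old}$, and hence $16\Lambda t\nu(t^-)/k\le\mu_{\rm old}$. Since $6\delta=\theta/2$ and $7\sigma\ge13t$, Lemma 3 gives
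$$\mathbb E[\Phi(O^+,t)\mid j^*]\ge\pi(O)-c\,\ell(O)+\tfrac\theta2\mu_{\rm new}-3\mu_{\rm old}-3\Lambda t\nu(t)-6\Lambda t.\tag{9}$$

*Averaging over the stopping time.* Let $\bar\mu=\sum_{j\ge1}\mu_j\Pr[j^*\ge j]$ and $\xi=(1-p)^M$. We have $\Pr[j^*\ge j+M]\le\xi\Pr[j^*\ge j]$ for $j\ge1$, and $\Pr[j^*=j]=p\Pr[j^*\ge j]$ for $1\le j<J$. Consequently,
$$\mathbb E\mu_{\rm old}\le\mu_0+\xi\bar\mu,\qquad \mathbb E\mu_{\rm new}\ge(1-\xi)\bar\mu,\qquad \mathbb E[t\nu(t)]\le2p\bar\mu.$$
In the expectation of (9), the coefficient of $\bar\mu$ is at least $\frac\theta2(1-\xi)-3\xi-6\Lambda p\ge0$. Also, $3\mu_0\le13\tau N(O)$. This proves (8).

Initially $13\tau N(O)\le13R$, and the values of $t$ over all rounds sum to at most $52R$. At the end, the radius is at most $13\tau$, so Step 3 has net value at least $\Phi(O',\tau)$ for every rooted tree $O'$. Iterating (8) and applying Lemmas 1 and 2 proves the claim with $C_0=13+312\Lambda$. ∎

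**Lemma 7.** *Let $F$ be attached to $I$, with at most $B$ edges and all nodes within distance $R$ of $I$. Algorithm 3 returns a set attached to $I$ with at most $B+C(R+1)$ edges. With probability at least $1-4^{-n}$, its value is at least $(\gamma\varphi-O(\varepsilon))f(V(F))$. For additive $f$, the factor $\gamma$ can be omitted. The constant in $O(\varepsilon)$ is absolute.*

**Proof.** If $f^*\ge f(V(F))$, the path candidate suffices. Otherwise scale so that $f(V(F))=1$ and $f^*<1$.

*Guarantee at one price.* The set $F$ gives a rooted tree on at most $2b+1$ nodes, of length at most $\lambda b$. Give its nodes $\gamma$ times their marginal weights. Lemma 4 supplies (4). For sufficiently large $C$, Lemmas 2, 3 and 6 show that the output $F'$ of $\operatorname{Price}(\lambda)$ satisfies
$$\mathbb E\big[f[F']-\lambda|F'|\big]\ge\gamma-c\lambda b-2\varepsilon(1+\lambda b).$$
For additive $f$, Lemma 6 gives this directly with $\gamma$ replaced by $1$.

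The positive part of $f[F']-\lambda|F'|$ is at most $nf^*$. It is therefore at least its mean minus $\varepsilon f^*$ with probability at least $\varepsilon/n$. After the repetitions, with the stated probability, every $j$ satisfies
$$f[F_j]-\lambda_j|F_j|\ge\big(\gamma-c\lambda_jb-3\varepsilon(1+\lambda_jb)\big)^+.\tag{10}$$

*Meeting the budget.* If $|F_1|\le b$, its value is at least $\gamma-O(\varepsilon)$. Otherwise, the last price satisfies $\lambda b>nf^*$, so some $j$ has $|F_{j+1}|\le b<|F_j|$. Put
$$x=\lambda_jb,\qquad s=\gamma-cx,\qquad u=b/|F_j|,\qquad v=|F_{j+1}|/b.$$

For large $C$, each extended part in Fill has at most $\varepsilon b$ edges, and their total size is at most $(1+\varepsilon)|F_j|$. By submodularity, $\operatorname{Fill}(F',F_j)$ has value at least
$$(1-\beta)f[F']+\beta f[F_j],\qquad \beta=\frac{u\,(1-|F'|/b-\varepsilon)^+}{1+\varepsilon}.$$

If $s\le0$, taking $F'=\emptyset$ gives at least $(1-2\varepsilon)\gamma/c$. This suffices because $1/c\ge\varphi$.

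If $s>0$, then $x<1$. Up to $O(\varepsilon)$, inequality (10) shows that the two Fill candidates have values at least
$$x+us\qquad\text{and}\qquad s+x-uxv(1-v)\ge s+x-ux/4.$$
Average these bounds with weights proportional to $x/4$ and $s$. The result is $(s+x/2)^2/(s+x/4)$.

Put $\vartheta=(c-\frac12)/(c-\frac14)$. Then $s+x/2=\vartheta(s+x/4)+(1-\vartheta)\gamma$. The inequality of arithmetic and geometric means gives
$$\frac{(s+x/2)^2}{s+x/4}\ge4\vartheta(1-\vartheta)\gamma=\gamma\varphi.\qquad∎$$

It remains to pay for the extra edges in Lemma 7. Fix a spanning tree $O$ of an optimal solution, a root $r\in V(O)$, and marginal weights $w$ of $V(O)$.

Relative to a set $I$, the *level* of a node is its distance from $I$. The level of an edge is the larger level of its endpoints. A *band* is an interval of levels $[jh,(j+1)h)$.

**Lemma 8.** *Let $q=4/\varepsilon$. There are a tree $O'$ containing $r$, an integer $\Delta\ge0$, and a set $I_0$ of at most $q$ nodes such that:*

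1. *$|E(O')|\le K-1-\Delta$ and $w(O')\ge(1-2\varepsilon)\mathrm{OPT}$;*
2. *relative to $I_0$, the bands containing more than $6qh$ edges of $O'$ contain at most $6q\Delta$ edges in total.*

**Proof.** Working upwards in $O$, choose a node and detach its remaining subtree whenever that subtree has weight greater than $\varepsilon\mathrm{OPT}$. Let $I_0$ consist of the chosen nodes, $r$, and the branching nodes of the subtree spanning them. Then $|I_0|\le q$, and every component of $O-I_0$ has weight at most $\varepsilon\mathrm{OPT}$.

The subtree spanning $I_0$ consists of fewer than $q$ paths whose interiors avoid $I_0$. The subtrees hanging from it can be divided into at most $q$ groups, each of weight at most $2\varepsilon\mathrm{OPT}$. Consider the following operations:

- Do nothing.
- Delete one group, with its attaching edges.
- Choose an interior node $x$ of one of the paths and a nearest node $z\in I_0$ in $G$. Let $u$ be the end of that path on the route from $x$ to $z$ in $O$. Delete the segment between $x$ and $u$, keeping its ends, and everything hanging from its interior. Add a shortest $x$–$z$ path.

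Each operation preserves connectivity and the root, and loses weight at most $2\varepsilon\mathrm{OPT}$. Choose one maximizing the number of deleted edges minus the number of added edges. Let $\Delta$ be this maximum, and let $O'$ be a spanning tree of the result. This proves the first property.

The hanging subtrees contain at most $q\Delta$ edges. Split each path of length $L$ into two halves of $\lfloor L/2\rfloor$ edges and possibly a middle edge. By the third operation, the inner end of a half has level at least $\lfloor L/2\rfloor-\Delta$. Thus a half consists of edges with distinct levels and at most $\Delta$ others.

The added shortest path also has distinct edge levels. Hence, apart from at most $3q\Delta$ edges, $O'$ has at most $3q$ edges per level. The excluded edges form at least half of every band with more than $6qh$ edges. ∎

For $F\subseteq E(O')$, let $\partial F$ consist of the nodes of $V(F)$ that equal $r$ or meet an edge of $O'$ outside $F$. The set $F$ is attached to $\partial F$.

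A *cell* is a pair $(F,X)$ with $F\ne\emptyset$ and $X$ a region. Its weight is $w(V(F)\cap X)$. A *decomposition* is a binary tree of cells with root $(E(O'),V)$. The two children of $(F,X)$ must partition $F$, and their regions must be subsets of $X$ at distance at least $h$.

**Lemma 9.** *Suppose that $O'$ has an edge. For a constant $\zeta(h,\varepsilon)$, there is a decomposition in which all boundaries have at most $\zeta$ nodes and the leaves have total weight at least $(1-\varepsilon)w(O')$. Each leaf $(F,X)$ has one of two types.*

1. *It has $|F|\le\zeta$. Its overhead is defined to be zero.*
2. *It comes with a set $I$, an integer $R\le n$, and a forest on $I$. Here $\partial F\subseteq I\subseteq V(F)$, $|I|\le\zeta$, and $V(F)$ lies within distance $R$ of $I$. The forest connects all pairs of $I$ connected by $F$. The overhead is the $d$-length of this forest plus $C(R+1)$.*

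*The total overhead is at most $\Delta$.*

**Proof.** Put $\eta=1/(108q)$. Choose an integer $D$ with $(2C+2)(1-\eta/2)^D\le\eta$, and put $Q=(D+1)/\varepsilon$. Starting from $p_0=1$ and $s_0=6qh$, define
$$p_j=p_{j-1}+4s_{j-1},\qquad p'_j=p_j+(C+p_j)/\eta,\qquad s_j=hp'_j/\eta.$$

*Slicing a cell.* Let $(F,X)$ be a cell of generation $j$ with $|\partial F|\le p_j$, and measure levels from a given set $I$. Call a band and its edges *thin* if it contains at most $s_j$ edges of $F$.

Designate every $Q$-th thin band as a *buffer*. Choose the offset so that the buffers contain at most a $1/Q$ fraction of the weight of the cell. Cut the sequence of levels after each buffer.

Each resulting interval containing an edge defines a cell of generation $j+1$. Its edges are those of $F$ with levels in the interval. Its region consists of the nodes of $X$ with non-buffer levels in the interval.

These regions are at mutual distance at least $h$. Every edge of $F$ at a non-buffer node belongs to that node's interval, so only the weight in the buffers is lost. A node shared by two intervals is an endpoint of a buffer edge. Each new cell, and each prefix union of new cells, therefore has boundary size at most $p_{j+1}$. Merging the cells in order makes the slicing binary. The region of a proper prefix is $X$ truncated at the last non-buffer level of that prefix.

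Each new cell has at most $Qs_j$ thin edges. Call it *large* if it has more than $\max\{2Qs_j,\,p'_{j+1}+C\}/\eta$ edges. Otherwise make it a leaf of type 1. Thin edges form at most an $\eta/2$ fraction of a large cell, so
$$\text{total size of the new large cells}\le\frac{\text{number of non-thin edges of }F}{1-\eta/2}.\tag{11}$$

Slice the root cell using $I_0$. By Lemma 8, the large cells of generation $1$ have total size $m_1\le12q\Delta$.

*Processing a large cell.* Let $(F,X)$ be large, of generation $j\le D$, with $m=|F|$. Put $R=\lfloor\eta m/(C+p_j)\rfloor$.

Root each component of $F$ at a boundary node. Let $I$ consist of $\partial F$ and the smallest class of non-root nodes by depth modulo $R+1$. Then $|I|\le p'_j$, and $V(F)$ lies within distance $R$ of $I$.

If more than $\eta m$ edges are thin relative to $I$, slice the cell. By (11), its new large cells have total size at most $(1-\eta/2)m$.

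Otherwise make it a leaf of type 2. To construct its forest, call the components of the graph joining nodes of $I$ at distance at most $2i+1$ the *$i$-classes*. Every node of level at most $i$ belongs to the class of its nearest nodes in $I$. An edge of level at most $i$ stays within one class. In particular, nodes of $I$ connected by $F$ are in the same $R$-class. Take a minimum spanning forest of the graph for $i=R$.

Let $e_i$ count the edges of $F$ at level $i$. At most $p_j$ classes contain all the $I$-nodes of some component of $F$. From every other $i$-class, a path of $F$ leads to a different class. Its first edge above level $i$ has level $i+1$, and its lower endpoint identifies the starting class. Thus the number of $i$-classes is at most $\min\{p'_j,\,p_j+e_{i+1}\}$.

This also bounds the number of forest edges longer than $2i+1$. At most $hm/s_j$ levels are not thin, so the length of the forest is at most
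$$p'_j+2\sum_{i=0}^{R-1}\min\{p'_j,\,p_j+e_{i+1}\}\le p'_j+2\big(p_jR+\eta m+p'_jhm/s_j\big)\le p'_j+6\eta m.$$
Since $CR\le\eta m$ and $p'_j+C\le\eta m$, the overhead is at most $8\eta m$.

*The last generation.* The large cells of generation $D+1$ have total size at most $(1-\eta/2)^Dm_1$. Make each a leaf of type 2, with $I=\partial F$ and $R=|F|$. Doubling and shortcutting the components of $F$ gives a suitable forest of length at most $2|F|$. The overhead is thus at most $(2C+2)|F|$.

The total overhead is at most $9\eta m_1\le\Delta$. The fraction of weight retained is at least $(1-1/Q)^{D+1}\ge1-\varepsilon$. All the size bounds above depend only on $h$ and $\varepsilon$, and we choose $\zeta$ to exceed them. ∎

**Theorem 10.** *For every fixed $h$, there is a randomized polynomial-time algorithm that, given a monotone submodular $h$-hop independent function by a value oracle, always returns a connected set $S$ with $|S|\le K$. With probability at least $1-2^{-n}$,*
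$$f(S)\ge0.506\cdot\mathrm{OPT}.$$
*For a monotone submodular function of curvature $\alpha$, the same holds with ratio $0.663(1-\alpha)$, without $h$-hop independence. Both statements also hold for the rooted problem.*

**Proof.** For fixed $h$ and $\varepsilon$, Algorithm 4 has polynomially many entries and makes polynomially many calls to Algorithm 3. Pieces and corridors have constant size, so each call takes polynomial time. The output is feasible by the definition of the final entries.

If $O'$ has no edges, the empty edge set already gives $(1-2\varepsilon)\mathrm{OPT}$. Otherwise take the decomposition of Lemma 9.

Associate with a cell $(F,X)$ the entry $(X,\partial F,\Pi_F,b_F)$. Here $\Pi_F$ records connectivity in $F$, and $b_F$ is $|F|$ plus the overhead of the leaves below the cell. All these budgets are at most $K-1$.

For a leaf of type 1, Step 1 offers $F$ itself. For a leaf of type 2, Step 2 tries its set $I$, its radius $R$, its forest, and $B=|F|$. The forest connects every node of $I$ to $\partial F$ and connects each class of $\Pi_F$, so the resulting set fits.

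There are fewer than $n$ leaves. By Lemma 7 and (F1), with probability at least $1-2^{-n}$, every leaf entry receives value at least $\gamma\varphi-O(\varepsilon)$ times the weight of the leaf.

Now consider a cell with children $(F_1,X_1)$ and $(F_2,X_2)$. A path of $F$ passes between $F_1$ and $F_2$ only at their boundary nodes. The union of the two stored sets therefore connects every pair in $\partial F_1\cup\partial F_2$ that $F$ connects. It follows that this union fits the parent's entry and, together with $\partial F$, contains both children's node sets. Since $d(X_1,X_2)\ge h$, its value is at least the sum of the two stored values.

The decomposition has depth less than $n$. By induction, the output has value at least
$$(\gamma\varphi-O(\varepsilon))(1-\varepsilon)(1-2\varepsilon)\,\mathrm{OPT}.$$
As $\gamma\varphi>0.5065$, a sufficiently small absolute constant $\varepsilon$ proves the first statement.

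For the second statement, run the algorithm with $h=1$ on the additive function $\tilde f(X)=\sum_{v\in X}f(v)$. The factor $\gamma$ is then absent, so the ratio for $\tilde f$ is at least $0.663$. Finally, submodularity and the definition of curvature give $(1-\alpha)\tilde f\le f\le\tilde f$. ∎

## 5. Guarantees for applications of h-hop independent submodular maximization

The table compares Theorem 10 with earlier worst-case ratios. The last two rows allow arbitrary curvature.

| Problem | $h$ | Earlier ratio | Theorem 10 |
|---|---|---|---|
| Connected $K$-node set with nonnegative additive prizes | 1 | $0.5$ [7] | $0.663$ |
| Budgeted connected dominating set | 3 | $(1-1/e)/9\approx0.070$ [1,2] | $0.506$ |
| Connected Sensor Problem | 4 | $(1-1/e)/11\approx0.057$ [1,2] | $0.506$ |

The bound $(1-1/e)/(2h+2)$ of [3] is below $0.16$ for every $h\ge1$. The rooted version of Theorem 10 also covers deployments that must include a fixed gateway.

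We report no numerical experiments. The constants in the exponents make the algorithm impractical as stated, whereas the earlier algorithms are deterministic and much faster.

## 6. Conclusion

For every fixed $h$, connected maximization of an $h$-hop independent monotone submodular function has a randomized polynomial-time $0.506$-approximation. The ratio depends on neither $h$ nor the curvature. For fixed $h\ge2$, the best achievable constant lies between $0.506$ and $1-1/e\approx0.632$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Three questions remain. First, a lossless replacement for the mixing step in Lemma 7 would raise the ratio to about $\gamma/c\approx0.53$. Second, our two bounds are proved separately, and a joint analysis might do better for intermediate curvature. Third, applications would need a deterministic algorithm with a moderate running time.

## References

[1] Y. Lv, C. Wu, D. Xu, R. Yang, H-hop independently submodular maximization problem with curvature, High-Confidence Computing 4 (2024) 100208.

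[2] W. Xu, H. Xie, C. Wang, W. Liang, X. Jia, Z. Xu, P. Zhou, W. Wu, X. Chen, An approximation algorithm for the h-hop independently submodular maximization problem and its applications, IEEE/ACM Trans. Netw. 31 (3) (2023).

[3] Z. Wang, J. Li, H. Xue, W. Xu, W. Liang, Z. Xu, J. Peng, P. Zhou, X. Jia, S.K. Das, Approximation algorithm and applications for connected submodular function maximization problems, IEEE Trans. Netw. 33 (1) (2025).

[4] S. Khuller, M. Purohit, K.K. Sarpatwar, Analyzing the optimal neighborhood: Algorithms for budgeted and partial connected dominating set problems, in: SODA, 2014, pp. 1702–1713.

[5] I. Lamprou, I. Sigalas, V. Zissimopoulos, Improved budgeted connected domination and budgeted edge-vertex domination, arXiv:1907.06576.

[6] P. Cervenjak, J. Gan, N. Kakimura, S.W. Umboh, A. Wirth, A radius-sensitive approximation algorithm for connected submodular maximization, in: AAMAS, 2026, arXiv:2605.30053.

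[7] A. Paul, D. Freund, A. Ferber, D.B. Shmoys, D.P. Williamson, Budgeted prize-collecting traveling salesman and minimum spanning tree problems, Math. Oper. Res. 45 (2) (2020) 576–590. Erratum: doi:10.1287/moor.2022.1340.

[8] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (4) (1998) 634–652.

[9] M.X. Goemans, D.P. Williamson, A general approximation technique for constrained forest problems, SIAM J. Comput. 24 (2) (1995) 296–317.

[10] I. Gholami, M.T. Hajiaghayi, P. Jabbarzade, M. Mahdavi, C. Yun, A 1.94281-approximation for k-MST, arXiv:2612.22839.

[11] A. Li, J. Zeng, I. Zhang, S. Zhang, An improved Steiner tree approximation algorithm, arXiv:2612.27841.

[12] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, X. Xiao, Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization, Proc. VLDB Endow. 14 (10) (2021).

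[13] K. Jain, V.V. Vazirani, Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation, J. ACM 48 (2) (2001) 274–296.

[14] A. Blum, S. Chawla, D.R. Karger, T. Lane, A. Meyerson, M. Minkoff, Approximation algorithms for orienteering and discounted-reward TSP, SIAM J. Comput. 37 (2) (2007) 653–670.

[15] V. Traub, J. Vygen, R. Zenklusen, Reducing path TSP to TSP, in: STOC, 2020.

[16] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, J. ACM 41 (1) (1994) 153–180.

[17] S. Arora, G. Karakostas, A 2+ε approximation algorithm for the k-MST problem, Math. Program. 107 (2006) 491–504.
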